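# The Price of a Wrong Edge in Cartesian Power Graph Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

The power graph fused lasso (PGFL) denoises an $n\times n$ matrix using a graph $G$ on its rows and columns. Each edge of $G$ is copied $2n$ times in the power graph, and so is each mistake in $G$. We ask how much squared error one wrong edge must cost. For the PGFL the cost is of order $n$, however it is tuned. With unlimited computation it is $O(\log n)$. We give a polynomial-time estimator for which it is $n^{1/2+o(1)}$, and we show that this exponent is optimal under the planted clique hypothesis. For low-degree polynomial estimators the same cost is necessary even when $G$ has bounded degree and contains every correct edge. As an application, graphons with cross-sections of bounded variation can be estimated efficiently at the rate $n^{-1+o(1)}$ from latent positions of which $\sqrt n$ are arbitrarily wrong.

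## 1 Introduction

Total variation (TV) denoising pools observations that a graph declares to be neighbors. Wei, Madrid Padilla and Sharpnack (2018) carried this idea from images to networks. Given a graph $G$ on the vertices of a network, they denoise the adjacency matrix over the Cartesian power $G\square G$. For every connected $G$ they recover the error rate of image denoising.

The pixel grid of an image is known exactly. The graph $G$, however, comes from covariates, geography or another network, and some of its edges will join unrelated vertices. When a bounded vector is denoised over $G$, such an edge adds $O(1)$ to the total variation. Over $G\square G$ it can add $2n$, which is the order of the entire variation of a typical signal. This paper determines how much of that damage is avoidable.

### 1.1 Methodological overview: denoising with a graph that is partly wrong

**The model.** We observe $A=P+Z$ with $P\in[0,1]^{n\times n}$. The entries of $Z$ are independent and 1-subGaussian, meaning $\mathbb Ee^{sZ_{ij}}\le e^{s^2/2}$ for all $s$. This includes directed networks, $A_{ij}\sim{\rm Bernoulli}(P_{ij})$, and all our lower bounds are proved in that case. The graph $G$ has vertex set $[n]$ and does not depend on $Z$. We identify graphs with their edge sets and write

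$$
\delta_Q(i,j)=\|Q_{i\cdot}-Q_{j\cdot}\|_1+\|Q_{\cdot i}-Q_{\cdot j}\|_1,\qquad {\rm TV}_G(Q)=\sum_{e\in G}\delta_Q(e).
$$

We call $\delta_Q(e)$ the variation of the edge $e$. The PGFL, $\hat P_\lambda$, minimizes $\|A-Q\|_F^2+\lambda\,{\rm TV}_G(Q)$. Throughout, $n$ is large, $\|\cdot\|_1$ is entrywise, and $c,C$ are positive constants.

**Wrong edges.** For connected $G$, let $\mathcal P(G;V,r,w)$ be the set of $P$ for which some connected graph $G^*$ on $[n]$ satisfies

$$
{\rm TV}_{G^*}(P)\le V,\qquad |G\,\triangle\, G^*|\le r,\qquad \delta_P(e)\le w\ \text{ for all } e\in G\setminus G^*.
$$

Thus $G$ is within $r$ edits of an unknown correct graph, and each false edge has variation at most $w$. The last condition is vacuous when $w=2n$. We write $\mathcal P^+$ for the subclass with $G^*\subseteq G$, in which no correct edge is missing. Graphons of bounded variation have $V=O(n)$.

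For $n\le V\le n^2$ and $r\le n$, the table gives the worst-case squared error over bounded-degree graphs, up to factors $n^{o(1)}$. The lower bound in the middle row assumes planted clique hardness.

| Estimators | Squared error | Arbitrary wrong edges tolerated when $V\asymp n$ |
|---|---|---|
| PGFL, best tuning | $V+rw$ | $1$ |
| Polynomial time | $V+r\min(w,\sqrt n)$ | $\sqrt n$ |
| Unrestricted | $V$ | $n$ |

**Rewire and coarsen** is the estimator that attains the middle row. It starts from the neighbors suggested by $G$ and may replace any of them for a fee of about $\sqrt n$. It then averages small groups of neighboring rows and columns, and repeats on the smaller matrix.

### 1.2 Related Work and Contributions

Rates for TV denoising on grids are due to Hütter and Rigollet (2016) and Sadhanala et al. (2016). Padilla et al. (2018) reduced general graphs to chains by depth-first search (DFS), and Wei et al. (2018) extended that reduction to power graphs. On our class their theorem gives squared error $V+rw$, up to logarithms. Singular value thresholding (Chatterjee, 2015) ignores $G$ and gives $n^{3/2}$, up to logarithms, when $V\asymp n$. With $\sqrt n$ arbitrary wrong edges, both guarantees amount to a mean-square error (MSE) of $n^{-1/2}$. The methods of Zhang et al. (2017) and Padilla and Chen (2018) learn neighborhoods or orderings from the network, and their guarantees are no faster. Strahl et al. (2020) prune misleading side-information edges in matrix factorization. We know of no earlier rate theory for wrong edges in this setting.

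Data-driven multiscale partitions of a matrix appear in Gavish and Coifman (2012) and Mishne et al. (2018). Block aggregation underlies the guarantees of Mao et al. (2020) and Liu and Moitra (2020) for permuted monotone matrices. Landa et al. (2021) showed that doubly stochastic weights cancel the bias that unequal noise variances add to squared distances. Our estimator draws on all three ideas.

**Contribution 1.** We give a polynomial-time estimator whose error is governed by the total variation with each edge capped at $\sqrt n$. With $V\asymp n$ and $\sqrt n$ wrong edges, it improves the MSE from $n^{-1/2}$ to $n^{-1+o(1)}$. We also show that no tuning of the PGFL achieves this.

Kothari et al. (2023) observed that recovering many disjoint planted cliques is as hard as recovering one, because a reduction can plant the others itself. We adapt their argument to squared error.

**Contribution 2.** Under the planted clique hypothesis, the cost $\min(w,\sqrt n)$ per wrong edge is optimal on every connected graph of bounded degree. Exhaustive search pays only $O(\log n)$, so this cost is computational.

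That reduction relies on correct edges being absent from $G$. If none is absent, the hidden groups are connected in a known sparse graph, which is substantial information. Wang et al. (2023) study the hardness of path- and tree-structured sparse PCA. Schramm and Wein (2022) introduced low-degree lower bounds for estimation, and Luo and Gao (2024) applied them to graphons without side information.

**Contribution 3.** We construct a graph of maximum degree six that contains every correct edge, and on which each false edge still costs low-degree estimators $\min(w,\sqrt n)$, up to logarithms.

## 2 Method

### 2.1 Rewiring

Set

$$
\tau=8\sqrt{\log n},\quad g=\big\lceil e^{\sqrt{\log n\log\log n}}\big\rceil,\quad b=\lceil 500\,g\log n\rceil,\quad \eta=256\,\tau\sqrt{nb\log n}.
$$

Then $g$ and $b$ are $n^{o(1)}$, and $\eta=n^{1/2+o(1)}$. Let $h(x)=x^2-(|x|-\tau)_+^2$ be the Huber loss, and let $H(M)$ be the sum of $h$ over the entries of $M$.

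Suppose that $G$ has $q$ connected components. Add $q-1$ edges to connect it, run DFS, and number the vertices in order of first visit. We regard $1,\dots,n$ as a cyclic order, called the *default order*. Every subset of $[n]$ inherits this order.

Let $Y$ be a matrix whose rows and columns are indexed by two subsets of $[n]$, each of size greater than $b$. A simple loopless digraph on the rows is *regular* if all its in-degrees and out-degrees equal $b$. The default digraph $W_0$ joins each row to the next $b$ rows. Rewiring computes

$$
\hat W\in\arg\min_{W\text{ regular}}\ \sum_{(i,j)\in W}H(Y_{i\cdot}-Y_{j\cdot})+\eta\,|W\setminus W_0|.\tag{1}
$$

This is a bipartite minimum-cost flow problem with unit capacities, so it is solvable in polynomial time. Because the degrees are fixed, the unknown noise variances contribute the same amount to every $W$.

### 2.2 Coarsening

**Algorithm 1: Rewire and coarsen, ${\rm RC}(Y)$**

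1. If $Y$ has at most $b$ rows or at most $b$ columns, return $Y$.
2. Compute $\hat W$ from (1).
3. Mark each row independently with probability $1/(2g)$. Each row $i$ independently chooses a uniformly random marked out-neighbor $\phi(i)$ in $\hat W$. Abort unless every row has a choice and every marked row is chosen between $g$ and $4g$ times.
4. Repeat steps 2 and 3 for the columns, with independent randomness, to obtain $\hat W'$ and $\phi'$.
5. For a marked row $a$ and a marked column $a'$, let $(\mathcal RY)_{aa'}$ be $g$ times the average of $Y$ over $\phi^{-1}(a)\times\phi'^{-1}(a')$.
6. Compute $\hat X'={\rm RC}(\mathcal RY)$ and set $\tilde X_{ij}=\hat X'_{\phi(i)\phi'(j)}/g$.
7. Return the matrix whose $(i,j)$ entry is the point of $[Y_{ij}-\tau,Y_{ij}+\tau]$ nearest to $\tilde X_{ij}$.

The estimator $\hat P$ is ${\rm RC}(A)$ clipped to $[0,1]$, or zero if some call aborts. It uses no knowledge of $V$, $r$ or $w$.

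## 3 Theory

We first give a guarantee for an arbitrary graph, then the lower bounds, and then a corollary for graphons. All proofs are in the Appendix.

### 3.1 Guarantees for general power graphs

Let ${\rm TV}_*(Q)$ be the minimum of ${\rm TV}_T(Q)$ over all trees $T$ on $[n]$. This is the total variation under the best possible connected graph.

**Theorem 1 (Capped variation).** *For every graph $G$ with $q$ components, every $P\in[0,1]^{n\times n}$ and every $Q\in\mathbb R^{n\times n}$,*

$$
\mathbb E\|\hat P-P\|_F^2\le e^{C\sqrt{\log n\log\log n}}\Big[1+\|P-Q\|_F^2+{\rm TV}_*(Q)+\sum_{e\in G}\min\{\delta_Q(e),\sqrt n\}+(q-1)\sqrt n\Big].
$$

*In particular, the risk on $\mathcal P(G;V,r,w)$ is at most $n^{o(1)}\big(1+V+r\min(w,\sqrt n)\big)$.*

The next result supplies the other two rows of the table.

**Theorem 2 (PGFL and exhaustive search).**

*(a) For $12\le r\le n$ and $1\le w\le 2n$, there are a graph $G$ of maximum degree seven and a $P\in\mathcal P^+(G;n,r,w)$ such that $\mathbb E\inf_{\lambda\ge0}\|\hat P_\lambda-P\|_F^2\ge c\,rw$.*

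*(b) For every connected $G$, some estimator has risk at most $C\big((1+V)\log^2n+r\log n\big)$ on $\mathcal P(G;V,r,w)$. If $G$ has maximum degree $d_0$ and $n\le V\le n^2$, then every estimator has worst-case risk at least $cV/d_0$.*

### 3.2 Computational lower bounds

**Assumption 1 (Planted clique).** *Fix $\epsilon>0$ and $k_N\le N^{1/2-\epsilon}$. No sequence of randomized polynomial-time tests, possibly non-uniform, distinguishes $G(N,1/2)$ from $G(N,1/2)$ with a uniformly planted $k_N$-clique with error probability tending to zero.*

**Theorem 3.** *Suppose that Assumption 1 holds, and fix $\epsilon>0$ and $d_0$. For each $n$, let $G$ be any connected graph of maximum degree at most $d_0$, and let $n\le V\le n^2$, $0\le r\le n$ and $w\ge1$. Then no randomized polynomial-time estimator has risk at most*

$$
n^{-\epsilon}\big(V+r\min(w,\sqrt n)\big)
$$

*on $\mathcal P(G;V,r,w)$ for all large $n$.*

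So the PGFL has the best polynomial-time exponent when the false edges are mild, $w\le\sqrt n$. Only more severe errors can be repaired efficiently.

Suppose now that we know that $G$ contains the correct graph. The next theorem is unconditional, but applies to a restricted family of estimators.

**Theorem 4 (False edges only).** *Let $6\sqrt n\le r\le n$ and $w\ge4$. There is a connected graph $G$ of maximum degree six with the following property. For every $D\ge1$ and every estimator $\check P$ whose entries are polynomials of degree at most $D$ in $A$,*

$$
\sup_{P\in\mathcal P^+(G;n,r,w)}\mathbb E\|\check P-P\|_F^2\ \ge\ \frac{c\,r\min(w,\sqrt n)}{D^{10}\log^6n}.
$$

In this construction the hidden groups are trees, and $G$ narrows the parent of each vertex down to two candidates.

### 3.3 Graphon estimation

Let $P_{ij}=f(\xi_i,\xi_j)$ with $\xi_i$ independent and uniform on $[0,1]$. As in Wei et al. (2018), assume that every cross-section $f(u,\cdot)$ and $f(\cdot,u)$ has total variation at most a constant $B$.

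**Corollary 1.** *Suppose that we observe real covariates $\tilde\xi_i$, conditionally independent of $A$ given $\xi$, with $|\tilde\xi_i-\xi_i|\le\Delta_n$ for all but $r$ unknown indices. Let $G$ be the chain that sorts the covariates. Then*

$$
\frac1{n^2}\,\mathbb E\|\hat P-P\|_F^2\le n^{o(1)}\Big(\frac1n+\Delta_n+\frac r{n^{3/2}}\Big).
$$

The corresponding PGFL bound has $r/n$ as its last term.

## 4 Conclusion

A wrong edge in a Cartesian power graph costs about $n$ for the fused lasso, $\sqrt n$ in polynomial time, and at most $\log n$ with unlimited computation. The bounds match in exponent when $V\ge n$ and $r\le n$, and we do not claim sharpness for smaller $V$. The subpolynomial factor in Theorem 1 is large, and we have not evaluated the estimator numerically. It remains open whether that factor can be made polylogarithmic, and whether the barrier of Theorem 4 follows from Assumption 1 for all efficient estimators.

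## 5 Appendix

### 5.1 Two lemmas

Write a cyclic order as its successor map $\pi$. A *break* is an index whose successor differs from its default successor. Restricting both orders to a subset does not increase the number of breaks. Indeed, a break of the restriction at $a$ requires an original break in $[a,a')$, where $a'$ is the default successor of $a$ in the subset, and these intervals are disjoint.

For a matrix $M$ indexed by two subsets of $[n]$, put

$$
{\rm TV}_\pi(M)=\sum_i\|M_{i\cdot}-M_{\pi(i)\cdot}\|_1+\sum_j\|M_{\cdot j}-M_{\cdot\pi(j)}\|_1,
$$

where $\pi$ is restricted to the relevant subset. Note that ${\rm TV}_\pi(M)\le4\|M\|_1$. The first lemma extends the DFS argument of Padilla et al. (2018).

**Lemma 1.** *Let $T$ be the DFS tree of Section 2.1 and let $F\subseteq T$. For every $Q$ there is a cyclic order $\pi$ with at most $2|F|$ breaks such that ${\rm TV}_\pi(Q)\le4\,{\rm TV}_{T\setminus F}(Q)+2\,{\rm TV}_*(Q)$.*

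*Proof.* The closed DFS walk uses each edge of $T$ twice. It splits into $n$ pieces, leading from $i$ to $i+1$ modulo $n$. Cut the link $(i,i+1)$ if its piece uses an edge of $F$. There are at most $2|F|$ cuts. By the triangle inequality, the uncut links have total variation at most $2\,{\rm TV}_{T\setminus F}(Q)$. If there is no cut, take the default order.

Otherwise the cuts leave a collection of segments. Shortcutting a closed walk around an optimal tree gives a cyclic tour of their first vertices with variation at most $2\,{\rm TV}_*(Q)$. Concatenate the segments in this order. The link leaving a segment has variation at most that of the segment plus that of the corresponding tour link. Summing proves the claim. ∎

The Huber loss is convex and $2\tau$-Lipschitz, and its derivative is 2-Lipschitz. It also satisfies

$$
\min(x^2,\tau^2)\le h(x)=\min_u\{(x-u)^2+2\tau|u|\},\qquad h\Big(\sum_{i=1}^mx_i\Big)\le m\sum_{i=1}^mh(x_i).\tag{2}
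$$

The last inequality follows from convexity and $h(mx)\le m^2h(x)$.

**Lemma 2.** *Let $z_1,z_2,\dots$ be independent and 1-subGaussian.*

*(i) With $\zeta=z_1-z_2$, every real $x$ satisfies $|\mathbb Eh(x+\zeta)-{\rm Var}\,\zeta-h(x)|\le h(x)/2+8n^{-4}$.*

*(ii) If $J(z)$ is $\ell_i$-Lipschitz in $z_i$ for each $i$, then $\mathbb P(|J-\mathbb EJ|>x)\le2\exp\big(-x^2/(4\sum_i\ell_i^2)\big)$.*

*(iii) For $m\le n^2$, $\ \mathbb E\exp\big(\frac14\sum_{i\le m}(|z_i|-\tau)_+^2\big)\le2$.*

*Proof.* (i) Convexity and smoothness give $0\le\mathbb Eh(x+\zeta)-h(x)\le{\rm Var}\,\zeta\le2$. This suffices when $|x|\ge\tau/2$, because then $h(x)\ge4$. When $|x|<\tau/2$, the left side of (i) equals $\mathbb E(|x+\zeta|-\tau)_+^2$. Since $\mathbb P(|\zeta|>y)\le2e^{-y^2/4}$, this is at most $\mathbb E(|\zeta|-\tau/2)_+^2\le8e^{-\tau^2/16}=8n^{-4}$.

(ii) Given the past, the $i$th Doob martingale increment is $\gamma(z_i)-\mathbb E\gamma(z_i)$ for an $\ell_i$-Lipschitz function $\gamma$. Let $z_i'$ be an independent copy of $z_i$. The moment generating function of the increment at $s$ is at most

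$$
\mathbb E\cosh\big(s(\gamma(z_i)-\gamma(z_i'))\big)\le\mathbb E\cosh\big(s\ell_i(z_i-z_i')\big)\le e^{s^2\ell_i^2}.
$$

Chernoff's bound gives the claim.

(iii) Each factor is at most $1+\int_0^\infty se^{s^2/4-(\tau+s)^2/2}\,ds\le1+2n^{-32}$. ∎

### 5.2 Proof of Theorem 1

Fix $Q$, and let $K$ be the bracket in the theorem. Apply Lemma 1, taking for $F$ the added edges and the tree edges with $\delta_Q(e)>\sqrt n$. This gives a deterministic order $\pi$ with $\rho$ breaks such that

$$
\rho\sqrt n\le2K,\qquad{\rm TV}_\pi(Q)\le4K.\tag{3}
$$

Number the recursive calls, or levels, by $\ell=0,1,\dots$. Each coarsening divides both dimensions by factors between $g$ and $4g$. Hence $\ell\le L:=\lfloor\log n/\log g\rfloor$, and the last matrix has at most $4^Lb^2$ entries.

Write the input at level $\ell$ as $Y=X+Z^\ell$, where $X$ and $Z^\ell$ are the images of $P$ and $Z$ under the earlier coarsenings. Put $\Xi_\ell=\sum_{i,j}(|Z^\ell_{ij}|-\tau)_+^2$.

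**Step 1: aborting is unlikely.** The number of marked out-neighbors of a row is binomial with mean $\nu=b/(2g)\ge250\log n$. It lies in $[3\nu/4,5\nu/4]$ except with probability $2e^{-\nu/48}\le2n^{-5}$. Condition on marks for which this holds for every row. The number of rows choosing a given marked row is then a sum of independent indicators with mean in $[8g/5,8g/3]$. It lies in $[g,4g]$ except with probability $2e^{-cg}$. By a union bound, the algorithm aborts with probability $O(n^{-3})$.

**Step 2: uniform control of the noise.** Generate the marks and choices from seeds that are independent across levels and independent of $Z$. Condition on the seeds before level $\ell$.

A *history* is a possible list of regular row and column digraphs for the earlier levels that causes no abort. Its size $t$ is its total number of non-default arcs. For a fixed history, $X$ is deterministic. The entries of $Z^\ell$ are then independent and 1-subGaussian, because $\mathcal R$ combines disjoint blocks with coefficients whose squares sum to at most one.

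Fix also a regular row digraph $W$, put $u=|W\setminus W_0|$, and define

$$
J(W)=\sum_{(i,j)\in W}H(Y_{i\cdot}-Y_{j\cdot})-\sum_{(i,j)\in W_0}H(Y_{i\cdot}-Y_{j\cdot}).
$$

Let $d_i$ be the number of arcs of $W\triangle W_0$ at row $i$. Then $d_i\le4b$ and $\sum_id_i=4u$. The function $J(W)$ is $2\tau d_i$-Lipschitz in each entry of row $i$, so the squared Lipschitz constants sum to at most $64\tau^2nbu$. Consider the bounds

$$
|J(W)-\mathbb EJ(W)|\le\frac\eta4(t+u),\qquad\Xi_\ell\le64(t+1)\log n,\tag{4}
$$

where the expectation treats the history as fixed. The first is trivial for $u=0$. Otherwise, by Lemma 2(ii), it fails with probability at most $2n^{-16(t+u)}$. By Lemma 2(iii), the second fails with probability at most $2n^{-16(t+1)}$.

A list of digraphs with $s$ non-default arcs is determined by the $2s$ places at which it differs from the default list. There are at most $(2(L+1)n^2)^{2s}\le n^{6s}$ such lists. Therefore, except with probability $O(n^{-10})$, (4) holds simultaneously for all histories and all row and column digraphs. In particular it holds for those the algorithm selects.

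Let $\mathcal G_\ell$ be the event that level $\ell$ is reached and that these uniform bounds hold at levels $0,\dots,\ell$. It is determined by $Z$ and the seeds before level $\ell$.

**Step 3: rewiring finds good neighbors.** At level $\ell$, with $t$ the size of the actual history, define

$$
\Psi_\ell=\min_M\big\{\|X-M\|_F^2+b\tau\,{\rm TV}_\pi(M)\big\}+\frac{\eta t}b+\eta b\rho+1,
$$

and let $M$ attain the minimum. Write $\mathcal C(W)=\sum_{(i,j)\in W}H(X_{i\cdot}-X_{j\cdot})$.

Let $W^*$ join each row to its next $b$ rows under $\pi$. A row has its default out-neighbors unless there is a break at that row or at one of the next $b-1$ rows. Hence $u^*:=|W^*\setminus W_0|\le\rho b^2$. Each link of $\pi$ is spanned by at most $b^2$ arcs of $W^*$, so (2) gives

$$
\mathcal C(W^*)\le8b\|X-M\|_F^2+4\tau b^2\,{\rm TV}_\pi(M)\le8b\Psi_\ell.
$$

For a fixed history, let $v_i$ be the sum of the noise variances in row $i$. By Lemma 2(i),

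$$
\big|\mathbb EH(Y_{i\cdot}-Y_{j\cdot})-v_i-v_j-H(X_{i\cdot}-X_{j\cdot})\big|\le\tfrac12H(X_{i\cdot}-X_{j\cdot})+8n^{-3}.
$$

The sum of $v_i+v_j$ over the arcs is the same for all regular digraphs. Put $\hat u=|\hat W\setminus W_0|$. Optimality in (1) gives $J(\hat W)+\eta\hat u\le J(W^*)+\eta u^*$. Combining these facts with (4), on $\mathcal G_\ell$ we have

$$
\tfrac12\mathcal C(\hat W)+\tfrac34\eta\hat u\le\tfrac32\mathcal C(W^*)+\tfrac54\eta u^*+\tfrac12\eta t+1.
$$

The same argument applies to the columns, whose quantities we mark with primes. Thus

$$
\mathcal C(\hat W)+\mathcal C'(\hat W')+\eta(\hat u+\hat u')\le Cb\,\Psi_\ell\quad\text{on }\mathcal G_\ell.\tag{5}
$$

**Step 4: coarsening increases $\Psi$ by at most a logarithmic factor.** Work on $\mathcal G_\ell$, at a level that is not the last. Let $\mathbb E_\ell$ denote expectation over the seeds of level $\ell$, with the integrand set to zero on an abort.

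By symmetry, $\mathbb P(\phi(i)=a)\le1/b$ for each out-neighbor $a$ of $i$. Since in-degrees equal $b$, we also have $\sum_i\mathbb P(\phi(i)=a)\le1$. The same holds for $\phi'$, which is independent of $\phi$.

Let $\bar M_{ij}=M_{\phi(i)\phi'(j)}$ and $\Gamma_\ell=H(X-\bar M)$. Decompose

$$
X_{ij}-\bar M_{ij}=(X_{ij}-X_{\phi(i)j})+(X_{\phi(i)j}-X_{\phi(i)\phi'(j)})+(X-M)_{\phi(i)\phi'(j)}.
$$

By (2) and (5),

$$
\mathbb E_\ell\Gamma_\ell\le3\Big(\frac{\mathcal C(\hat W)}b+\frac{\mathcal C'(\hat W')}b+\|X-M\|_F^2\Big)\le C\Psi_\ell.\tag{6}
$$

Again by (2), we can write $X-\bar M=U_1+U_2$ with $2\tau\|U_1\|_1+\|U_2\|_F^2=\Gamma_\ell$. The next signal is $X'=\mathcal RX$, and we approximate it by $M'=\mathcal R\bar M+\mathcal RU_1$. Every block has at least $g^2$ entries, so

$$
\|X'-M'\|_F^2\le\|U_2\|_F^2\le\Gamma_\ell,\qquad b\tau\,{\rm TV}_\pi(\mathcal RU_1)\le\frac{4b\tau}g\|U_1\|_1\le\frac{2b}g\Gamma_\ell.
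$$

The matrix $\mathcal R\bar M$ is $g$ times the submatrix of $M$ on the marked rows and columns. Deleting entries from a row or column cannot increase its variation, and each row and column is kept with probability $1/(2g)$. Hence $\mathbb E_\ell{\rm TV}_\pi(\mathcal R\bar M)\le{\rm TV}_\pi(M)/2$.

Finally, the history size grows by $\hat u+\hat u'$, which (5) controls. Since $b/g\le C\log n$, we obtain $\mathbb E_\ell\Psi_{\ell+1}\le C\Psi_\ell\log n$. As $\mathcal G_{\ell+1}\subseteq\mathcal G_\ell$, induction gives

$$
\mathbb E[\Psi_\ell\mathbf 1_{\mathcal G_\ell}]\le(C\log n)^\ell\,\Psi_0.\tag{7}
$$

**Step 5: reconstruction.** Let $\hat X$ be the output at level $\ell$, and put $e_\ell=\|\hat X-X\|_F^2$. Let $\Pi$ replace each entry of a matrix by its block average. It fixes $\bar M$ and, by Jensen's inequality, does not increase $H$. So (2) gives $H(X-\Pi X)\le4\Gamma_\ell$. Blocks have at most $16g^2$ entries, so $\|\tilde X-\Pi X\|_F^2\le16e_{\ell+1}$. Therefore

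$$
H(\tilde X-X)\le8\Gamma_\ell+32e_{\ell+1}.
$$

The projection in step 7 of the algorithm is a contraction onto an interval of length $2\tau$. It moves $X_{ij}$ by $(|Z^\ell_{ij}|-\tau)_+$. Hence

$$
|\hat X_{ij}-X_{ij}|\le\min\{|\tilde X_{ij}-X_{ij}|,2\tau\}+(|Z_{ij}^\ell|-\tau)_+.
$$

Squaring and summing gives

$$
e_\ell\le8H(\tilde X-X)+2\Xi_\ell\le256\,e_{\ell+1}+64\Gamma_\ell+2\Xi_\ell.
$$

At the last level, $e_\ell\le2\tau^24^Lb^2+2\Xi_\ell$. By (4), $\Xi_\ell\le64\,b\,\Psi_\ell\log n$ on $\mathcal G_\ell$.

An abort or a failure of (4) has probability $O(n^{-3})$, and the loss is always at most $n^2$. Off that event, unroll the recursion and apply (6) and (7). This gives

$$
\mathbb E\|\hat P-P\|_F^2\le(C\log n)^{L+1}b^2\,\Psi_0.
$$

Taking $M=Q$ and using (3), we have $\Psi_0\le Cb^2K$. Both $L\log\log n$ and $\log b$ are $O(\sqrt{\log n\log\log n})$, which proves the inequality.

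For the last assertion take $Q=P$. Then ${\rm TV}_*(P)\le V$, and the capped sum is at most $V+r\min(w,\sqrt n)$. ∎

### 5.3 Proof of Theorem 2

(a) Let $m=\lfloor\min(w,n/4)\rfloor$. Set $P_{ij}=3/4$ if $i>n/2$ and $j\le m$, and $P_{ij}=1/4$ otherwise. Let $G^*$ be the chain $1,\dots,n$. Form $G$ by adding $\lfloor r/12\rfloor$ disjoint stars, each with a center in $(n/4,n/2]$ and five leaves in $(n/2,n]$, none of them already adjacent to the center. Then ${\rm TV}_{G^*}(P)\le n$, and each added edge has variation $m/2$.

Take a center $i$ and a column $j\le m$ with $A_{ij}=1$. In $G\square G$, the entry $(i,j)$ has five neighbors from the star and at most four others. Suppose that $\hat P_\lambda$ has error below $1/4$ at $(i,j)$ and at those five neighbors. Then $\hat P_{\lambda,ij}<1/2$, while the five neighboring values exceed $1/2$. Raising $\hat P_{\lambda,ij}$ slightly reduces the squared loss and does not increase the penalty, which is a contradiction.

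These sets of six entries are disjoint. So for every $\lambda$, the loss is at least $\frac1{16}\sum A_{ij}$, where the sum is over centers $i$ and columns $j\le m$. This has expectation $\lfloor r/12\rfloor m/64$.

(b) Apply Lemma 1 with $F=T\setminus G^*$. One of at most $(n^2+1)^{2r}$ cyclic orders gives ${\rm TV}_\pi(P)\le6V$. Arrange $P$ in that order, starting at vertex 1. Extend it by reflection to a square whose side is a power of two below $2n$. The extension has grid variation at most $24V$.

Each orthonormal two-dimensional Haar detail coefficient is at most the variation inside its dyadic square. To see this, pair entries across the two halves of a square of side $s$: the normalization is $1/s$, and each grid edge is spanned by at most $s/2$ pairs. Hence the detail coefficients have $\ell_1$ norm at most $R=\lceil CV\log n\rceil$.

Round all coefficients toward zero to integers. The squared error is at most $R+1$, and there are at most $(2n+1)(8n^2+1)^R$ outcomes. Undoing the extension and the ordering gives a net $\mathcal N$ for the class, with squared radius $R+1$ and $\log|\mathcal N|\le C(1+R+r)\log n$.

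Let $Q_0\in\mathcal N$ be nearest to $P$. The subGaussian bound gives

$$
\mathbb E\max_{Q\in\mathcal N}\big\{2\langle Z,Q-Q_0\rangle-\tfrac14\|Q-Q_0\|_F^2\big\}\le8\log|\mathcal N|.
$$

By the basic inequality, least squares over $\mathcal N$ therefore has risk at most $3(R+1)+16\log|\mathcal N|$.

For the lower bound take $G^*=G$. Let $P$ equal $1/2$ except at $\lfloor V/d_0\rfloor$ fixed entries, which are independent and uniform on $\{1/4,3/4\}$. Then ${\rm TV}_G(P)\le V$, and each of these entries has Bayes risk at least $c$. ∎

### 5.4 Proof of Theorem 3

Write $\bar w=\min(w,\sqrt n)$, and suppose that such an estimator $\check P$ exists. In this proof constants may depend on $d_0$. Theorem 2(b) forces $r\bar w\ge cn^\epsilon V$. Hence $\bar w\ge cn^\epsilon$, $r\ge\sqrt n$, and the risk is at most $2n^{-\epsilon}r\bar w$. Put

$$
k=\lfloor n^{-\epsilon/2}\bar w\rfloor,\qquad t=\lfloor r/(4d_0k)\rfloor.
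$$

Then $cn^{\epsilon/2}\le k\le n^{1/2-\epsilon/2}$, $t\ge1$, and the risk is $o(tk^2)$.

**The reduction.** Take an instance on $N$ vertices with a planted $k$-clique, and let $n=2N$. Split its vertices into two fixed halves and keep the adjacency block between them. This block has independent fair entries outside an all-ones submatrix $S_1\times T_1$. Here $|S_1|+|T_1|=k$, and $|S_1|$ is hypergeometric.

Extend the block to size $N\times N$. On the new rows and columns, plant all-ones submatrices $S_a\times T_a$ for $2\le a\le t$, with disjoint row sets and disjoint column sets. Draw their dimensions independently from the law of $(|S_1|,|T_1|)$. There is room because $tk\le N/4$. Fill the other new entries with fair coins, and permute the rows and the columns uniformly at random. Use the result as the upper right block of $A$, and fill the other three blocks with fair coins.

Given the planted sets, $A$ has independent Bernoulli entries with mean

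$$
P=\tfrac12+\tfrac12\sum_{a=1}^t\mathbf 1_{S_a\times T_a}.
$$

The joint law of $A$ and the pairs $(S_a,T_a)$ is invariant under relabeling the pairs.

**Membership in the class.** Delete the at most $d_0tk$ edges of $G$ that touch a planted vertex. This leaves at most $d_0tk+1$ components. Join the unplanted components to one another, connect each $S_a$ and each $T_a$ by a chain, and attach each chain to an unplanted vertex by one edge. This adds at most $d_0tk$ edges.

The resulting connected graph $G^*$ has $|G\triangle G^*|\le r$ and ${\rm TV}_{G^*}(P)\le tk/2\le V$. Every pair of vertices has variation at most $k\le w$. Thus $P$ is always in the class.

**Finding the clique.** By the relabeling symmetry, the expected squared error of $\check P$ in the rows of $S_1$ is $o(k^2)$. So with probability tending to one, all of the following hold:

- $|S_1|,|T_1|\ge k/3$.
- Each vertex of the instance outside the clique has at most $0.6|T_1|$ neighbors in $T_1$.
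- For some $i\in S_1$, the set $\hat T_i$ of original columns with $\check P_{ij}>3/4$ satisfies $|\hat T_i\triangle T_1|=o(k)$.

For this $i$, the clique is exactly the set of vertices adjacent to at least $0.8|\hat T_i|$ members of $\hat T_i$. Try every $i$, and accept if a $k$-clique is found. With probability tending to one $G(N,1/2)$ has no $k$-clique, so this test contradicts Assumption 1. ∎

### 5.5 Proof of Theorem 4

We use the following result of Schramm and Wein (2022, Section 2.3), also stated as Proposition 1 of Luo and Gao (2024). Let $P$ be random with entries in $[p_0,p_1]\subset(0,1)$. Given $P$, let the $A_e$ be independent ${\rm Bernoulli}(P_e)$ variables, and let $x$ be a function of $P$. Then every polynomial $\psi$ of degree at most $D$ satisfies

$$
\mathbb E(\psi(A)-x)^2\ge\mathbb Ex^2-\sum_{|\alpha|\le D}\frac{\kappa\big(x,(P_e)_{e\in\alpha}\big)^2}{(p_0(1-p_1))^{|\alpha|}}.\tag{8}
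$$

Here $\alpha$ ranges over sets of entries, and $\kappa$ is the joint cumulant.

**The graph.** Let $k=2^m\ge4$ be the largest power of two not exceeding $\min(w,\sqrt{n/2})$. A *gadget* has vertices $(s,y)$, where $s\in\{0,1\}^m$ and $y$ is a binary word of length $0\le\ell\le m$. We call $\ell$ the depth. Vertices of depth zero are *roots*.

For $\ell\ge1$, join $(s,y)$ to its two candidate parents $(s,y^-)$ and $(s^\ell,y^-)$. Here $y^-$ drops the last letter of $y$, and $s^\ell$ flips bit $\ell$ of $s$. Take $\lfloor n/(2k^2)\rfloor$ disjoint gadgets. Add a chain that passes through all the roots and then through all unused vertices of $[n]$. The resulting graph $G$ is connected and has maximum degree six.

**The prior.** Call a pair $\{(s,y),(s^\ell,y)\}$ at depth $\ell\ge1$ a *switch*. Independently for each switch, a fair coin matches its two vertices to their two candidate parents. The chosen edges split each gadget into $k$ rooted trees, each with $2k-1$ vertices. The *lineage* of a vertex is its path to its root.

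There are at least $n/(4k)$ roots. Call the first $t=\lfloor r/(6k)\rfloor$ roots on the chain, and their trees, *active*. Let $f_{uv}$ indicate that $u$ and $v$ lie in the same active tree. Set

$$
P_{uv}=\tfrac12+af_{uv},
$$

where $a\le1/8$ is chosen below.

Form $G^*$ by deleting the unchosen gadget edges that touch an active tree. Each vertex meets at most three unchosen edges, so at most $6tk\le r$ edges are deleted, and $G^*$ is connected. Every pair of vertices has variation at most $8ak\le k\le w$. In $G^*$, only the at most $t$ chain edges at active roots have nonzero variation. Hence ${\rm TV}_{G^*}(P)\le tk\le n$, and the prior is supported on $\mathcal P^+(G;n,r,w)$.

Consider a gadget with $t'$ active roots. Fix two of its vertices $u_0,v_0$ of depth $m$, whose words begin with 0 and 1 respectively. Their roots are independent and uniform, so $\mu:=\mathbb Ef_{u_0v_0}=t'/k^2\le1/4$. We claim that for $d\ge1$,

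$$
\sum_{u_1,v_1,\dots,u_d,v_d}\kappa(f_{u_0v_0},f_{u_1v_1},\dots,f_{u_dv_d})^2\le\mu^2\,(Cd^{10}\log^6n)^d.\tag{9}
$$

Only gadget vertices contribute to this sum.

**Only connected lineages contribute.** A *site* is a switch or a root. Write $f_{u_iv_i}$ as a sum of indicators, one for each possible pair of lineages from $u_i$ and $v_i$ to a common active root. Expand the cumulant multilinearly. Each term specifies $2d+2$ paths, and we call two paths adjacent if they share a site.

The two paths belonging to one indicator are adjacent, since they share a root. So if the paths are not connected under adjacency, the indicators split into two independent families and the term vanishes.

To the remaining terms apply the formula

$$
\kappa(I_0,\dots,I_d)=\sum_{\mathcal S}(-1)^{|\mathcal S|-1}(|\mathcal S|-1)!\prod_{S\in\mathcal S}\mathbb E\prod_{i\in S}I_i,
$$

where $\mathcal S$ ranges over partitions of $\{0,\dots,d\}$. The product over blocks is a probability in the following experiment: each block of $\mathcal S$ receives an independent copy of all the coins, and $u_i,v_i$ use the copy of the block containing $i$.

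If the lineages are connected, then those with $i\ge1$ can be listed after the two with $i=0$ so that each shares a site with an earlier one. For an ordering $\sigma$ of these $2d$ lineages, let $p_{\mathcal S,\sigma}$ be the probability that $\sigma$ has this property and that $u_0,v_0$ share an active root. Taking absolute values and summing over paths gives

$$
|\kappa(f_{u_0v_0},\dots,f_{u_dv_d})|\le\sum_{\mathcal S,\sigma}(|\mathcal S|-1)!\;p_{\mathcal S,\sigma}(u_1,v_1,\dots,u_d,v_d).\tag{10}
$$

The weights in (10) sum to at most $(d+1)^d(2d)^{2d}$.

**Collision probabilities have small $\ell_2$ norm.** Let $\gamma(u,v)$ be the probability that the lineage of $u$ passes through $v$. If $v$ has depth $\ell$, then exactly $4^j$ vertices of depth $\ell+j\le m$ can reach it, each with probability $2^{-j}$. Hence

$$
\sum_u\gamma(u,v)^2\le m+1.
$$

Fix $\mathcal S$ and $\sigma$, and reveal the lineages in order. Before any step, the sites already visited contain a set $U$ of at most $6d(m+1)$ vertices. Until the next lineage enters $U$, it uses only unrevealed coins. If it starts at $u$, its conditional probability of entering $U$ is therefore at most $\sum_{v\in U}\gamma(u,v)$. As a function of $u$, this has $\ell_2$ norm at most $\beta=6d(m+1)^{3/2}$.

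Now $p_{\mathcal S,\sigma}^2$ is the probability of success in two independent runs of the experiment. Condition on all but the last lineage in both runs, and sum over the starting vertex of the last lineage. By Cauchy–Schwarz, this contributes a factor of at most $\beta^2$. Repeating $2d$ times gives

$$
\sum_{u_1,v_1,\dots,u_d,v_d}p_{\mathcal S,\sigma}^2\le\mu^2\beta^{4d}.
$$

The triangle inequality in $\ell_2$, applied to (10), now proves (9).

**Conclusion.** Apply (8) with $x=f_{u_0v_0}$, $p_0=1/2$ and $p_1=3/4$. Choose $a^2=c/(D^{10}\log^6n)$ with $c$ small. By (9), the sum in (8) is at most

$$
\mu^2\sum_{d=0}^D(8a^2CD^{10}\log^6n)^d\le2\mu^2.
$$

So the mean-square error for the entry $P_{u_0v_0}$ is at least $a^2(\mu-2\mu^2)\ge a^2t'/(2k^2)$. Each gadget has $k^4/4$ such pairs. Summing over gadgets, the Bayes risk is at least $a^2tk^2/8\ge a^2rk/96$. Since $k\asymp\min(w,\sqrt n)$, the theorem follows. ∎

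### 5.6 Proof of Corollary 1

Condition on $\xi$ and $\tilde\xi$, and apply Theorem 1 with $Q=P$. Let $\delta_l$ be the variation between the vertices at the consecutive order statistics $\xi_{(l)}$ and $\xi_{(l+1)}$. Then ${\rm TV}_*(P)\le\sum_l\delta_l\le2Bn$.

At most $2r$ edges of $G$ touch an exceptional index. They contribute at most $2r\sqrt n$ to the capped sum.

Any other edge has variation at most the sum of the $\delta_l$ over the gaps that it spans in the latent order. If it spans gap $l$, then the interval between its two covariates meets $I_l=[\xi_{(l)}-\Delta_n,\xi_{(l)}+\Delta_n]$. At most one edge of the sorted chain jumps over $I_l$. Each of the others has an endpoint whose latent position is within $2\Delta_n$ of $\xi_{(l)}$.

Let $N_{\max}$ be the largest number of latent positions in an interval of length $4\Delta_n$. The unexceptional edges thus contribute at most $2Bn(1+2N_{\max})$. A Chernoff bound and a union bound give $\mathbb EN_{\max}\le C(n\Delta_n+\log n)$. Taking expectations and dividing by $n^2$ completes the proof. ∎
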